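# The minimax rate of unbiased subsampling in reproducing kernel Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel estimator can be trained on $s$ of the $n$ available observations, reweighted so that the empirical risk stays unbiased. Existing work optimizes the probabilities of independent draws, which changes a constant. We optimize over the joint law of the weights, which changes the rate. For least squares with eigenvalue exponent $b>1$ and source exponent $r\in[1/2,1]$, the minimax risk of unbiased subsampling with non-degenerate weights is
$$n^{-\frac{2br}{2br+1}}+s^{-\frac{2br}{1+r}},$$
up to logarithmic factors. About $n^{(1+r)/(2br+1)}$ points are therefore necessary and sufficient for the full-data rate. This is polynomially fewer than $n$, and polynomially more than the effective dimension. The spectrum alone does not determine the answer. For smooth Matérn kernels, an $O(n\log n)$ procedure brings the size down to the effective dimension, up to logarithmic factors, with an error negligible compared to the full-data rate.

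## 1 Introduction

Training a kernel method on $n$ observations involves an $n\times n$ Gram matrix. Subsampling replaces the dataset by $s$ weighted observations and leaves the learning algorithm unchanged, so that storage, training and prediction no longer depend on $n$. The basic question is how small $s$ can be before accuracy is lost.

The literature on optimal subsampling (Wang et al., 2018, 2022) draws points independently, corrects the risk by inverse probability weighting, and minimizes an asymptotic variance over the probabilities. Vayness and Sangnier (2026) carry out this program in a reproducing kernel Hilbert space (RKHS), at a fixed regularization level. Their estimator converges at rate $s^{-1/2}$, so that matching the full data takes $s$ of order $n$. They leave open the estimation of the non-regularized target and the design of multistage procedures.

Several other reductions are known. The Nyström method reaches the full-data rate with a number of centers close to the effective dimension (Bach, 2013; Rudi et al., 2015), but its objective still contains all observations. Coresets for ridge regression reach relative error $\epsilon$ with a size equal to the effective dimension divided by $\epsilon$ (Kacham and Woodruff, 2020). With noisy responses, statistical accuracy then requires a size of order $n$. Supervised kernel thinning (Gong et al., 2024) nearly recovers the full-data rate with about $\sqrt n$ points for kernels of finite rank. Thinning and positive quadrature approximate kernel means at fast rates (Hayakawa et al., 2022; Carrell et al., 2025; Neumayer et al., 2026), and label-aware selection has been studied in fixed dimension (Hanneke et al., 2025; Borodow, 2026). These results do not give the size of an optimal unbiased subsample in a nonparametric problem.

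We determine this size up to logarithmic factors. We keep the weighted estimator and the unbiasedness requirement of Vayness and Sangnier, and allow arbitrary dependence between the weights. Let $\lambda$ be the regularization parameter and $d_\lambda=\lambda^{-1/b}$ the order of the effective dimension. Independent draws perturb the estimator by about $(d_\lambda/s)^{1/2}$ in $L^2$. We show that the best worst-case perturbation is $(d_\lambda/s)^b$.

The obstruction is the noise carried by the retained responses, which $s$ points can cancel in only about $s$ directions. In low dimension, neighboring observations can also cancel each other's noise. A multiscale design built on this fact removes the obstruction for Matérn kernels.

Our constructions use known tools. The general design iterates the partial coloring walk of Lovett and Meka (2015), in the way Reis and Rothvoss (2020) build spectral sparsifiers. Matching leading eigendirections exactly is the idea of Hayakawa et al. (2022). The multiscale design uses the flight phase of the cube method (Deville and Tillé, 2004) and local moment matching (Litterer and Lyons, 2012). The lower bound uses the restricted isometry property.

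Section 2 fixes the setting. Section 3 constructs balanced designs for an arbitrary dataset, and Section 4 gives the minimax rate. Section 5 treats Matérn kernels. The proofs are in Appendix A.

## 2 Background

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathcal X\times\mathbb R$, with $\mathcal X\subset\mathbb R^d$. Let $k$ be a bounded continuous kernel with RKHS $\mathbb H$, and write $K_x=k(x,\cdot)$ and $K_i=K_{X_i}$. The loss $\ell$ is non-negative, convex and differentiable in its first argument. For $w\in\mathbb R_+^n$ and $\lambda>0$, define
$$h_w=\operatorname*{arg\,min}_{h\in\mathbb H}\ \sum_{i=1}^n w_i\,\ell(h(X_i),Y_i)+\frac\lambda2\|h\|_{\mathbb H}^2 .$$
The full-data estimator $\hat h_n$ corresponds to $w_i=1/n$.

We use the operators
$$T=\mathbb E[K_X\otimes K_X],\qquad T_n=\frac1n\sum_iK_i\otimes K_i,\qquad T_w=\sum_iw_iK_i\otimes K_i .$$
The eigenvalues of $T$ and $T_n$, in decreasing order, are $\mu_j$ and $\hat\mu_j$. For $t>0$, put
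$$\|h\|_t^2=\langle h,(T+t)h\rangle_{\mathbb H},\qquad \|h\|_{n,t}^2=\langle h,(T_n+t)h\rangle_{\mathbb H},\qquad N_n(t)=\sum_j\frac{\hat\mu_j}{\hat\mu_j+t}.$$
The norm $\|\cdot\|_{L^2}$ refers to the law of $X$, and $|\cdot|$ is the Euclidean norm.

### 2.1 Subsampling designs

Let $\mathbb E^*$ denote expectation conditionally on the data. A *design of size $s$* is a random vector $w\in\mathbb R_+^n$, whose law may depend on the whole dataset, such that
$$\#\{i:w_i>0\}\le s\qquad\text{and}\qquad\mathbb E^*w_i=\frac1n\quad\text{for all }i .$$
The second condition makes the subsampled risk unbiased for the empirical risk. The design is *$A$-regular* if $\mathbb E^*|w|^2\le A/s$, which prevents a few points from carrying most of the weight.

This class contains all fixed-size Horvitz–Thompson designs, although we do not require the weights to be inverse inclusion probabilities. It also contains Multinomial subsampling with probabilities $\pi_i$, which is $A$-regular for $A=1+\max_i(n\pi_i)^{-1}$. Regularity is thus the counterpart of Assumption 5 of Vayness and Sangnier (2026).

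### 2.2 Assumptions

The rates in Sections 4 and 5 concern $\ell(u,y)=(u-y)^2/2$ and the non-regularized target $h^\star(x)=\mathbb E[Y\mid X=x]$. Write $\varepsilon_i=Y_i-h^\star(X_i)$, and fix $b>1$, $r\in[1/2,1]$ and $\kappa\ge1$.

**Assumption 1.** For all $x\in\mathcal X$ and $t>0$, $k(x,x)\le\kappa$ and $\langle K_x,(T+t)^{-1}K_x\rangle_{\mathbb H}\le\kappa t^{-1/b}$.

**Assumption 2.** One has $h^\star=T^{r-1/2}\varphi^\star$ with $\|\varphi^\star\|_{\mathbb H}\le\kappa$.

**Assumption 3.** One has $|Y|\le\kappa$ almost surely.

Assumption 1 holds, for instance, if $k$ has a Mercer expansion with $\mu_j=O(j^{-b})$ and uniformly bounded eigenfunctions. For $r=1/2$, Assumption 2 says that $h^\star$ lies in a ball of $\mathbb H$. With
$$\lambda_n=n^{-\frac b{2br+1}},$$
the estimator $\hat h_n$ reaches the minimax rate $\lambda_n^{2r}=n^{-2br/(2br+1)}$ (Caponnetto and De Vito, 2007).

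The letters $c,C$ denote positive constants that may change from line to line. They are absolute in Section 3, and elsewhere depend only on the fixed parameters of the statement.

## 3 Balanced subsampling

The designs of this section reproduce the full-data gradient exactly along the leading eigenvectors of $T_n$. Their guarantees hold for every dataset and every draw.

**Theorem 3.1 (Convex losses).** *Let $C\le s\le n$ and $\lambda>0$, and put $\rho^2=n^{-1}\sum_i\ell'(\hat h_n(X_i),Y_i)^2$. There is a $12$-regular design of size $s$, every draw of which satisfies $\sum_iw_i=1$ and*
$$\|h_w-\hat h_n\|_{\mathbb H}^2\le\frac{C\rho^2}{\lambda^2s}\sum_{j>cs}\hat\mu_j .$$

This is an unbiased counterpart of the spectral bounds known in kernel quadrature. It already removes the variance inflation of independent subsampling at fixed regularization.

**Corollary 3.2 (Fixed regularization).** *Under Assumptions 1–4 of Vayness and Sangnier (2026), let $s_n\to\infty$, $s_n\le n$, satisfy $(n/s_n)\sum_{j>cs_n}\mu_j\to0$. Then the designs of Theorem 3.1 satisfy $\sqrt n\,\|h_w-\hat h_n\|_{\mathbb H}\to0$ in probability.*

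Hence $h_w$ has the same limit law as $\hat h_n$. Since $T$ has finite trace, some $s_n=o(n)$ always qualifies. If $\mu_j=O(j^{-b})$, it suffices that $s_n/n^{1/b}\to\infty$.

When $\lambda\to0$, the $\mathbb H$-norm is too strong a criterion. The perturbation lies mostly along small eigenvalues, where it has little effect on predictions. The next result takes advantage of this, and accepts any pilot estimator.

**Theorem 3.3 (Least squares).** *Let $\ell$ be the squared loss, $0<t\le\lambda$ and $\tilde h\in\mathbb H$. If $C(1+N_n(t))\log(2n)\le s\le n$, there is a $12$-regular design of size $s$, built from the Gram matrix and the residuals of $\tilde h$, every draw of which satisfies $\sum_iw_i=1$ and*
$$\|h_w-\hat h_n\|_{n,t}\le\rho\,\frac t\lambda+\frac12\|\tilde h-\hat h_n\|_{n,t}.$$

**Remark.** Start from $\tilde h=0$ and use each subsampled estimator as the next pilot. After $j$ stages, the error is at most $2\rho t/\lambda+2^{-j}\|\hat h_n\|_{n,t}$, and the last design is still unbiased. This is a multistage procedure of the kind suggested by Vayness and Sangnier. It uses the Gram matrix of the whole dataset, so it reduces the data without speeding up a single fit. Section 5 gives a design that does both.

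## 4 Optimal rate of subsampling

A *subsampling procedure* sees the kernel and the data, chooses $\lambda$ and an $A$-regular design of size $s$, then draws $w$ and returns $h_w$. Its best worst-case risk is
$$\mathcal M(n,s)=\inf_{\text{procedures}}\ \sup\ \mathbb E\|h_w-h^\star\|_{L^2}^2,$$
where the supremum runs over all kernels and distributions satisfying Assumptions 1–3. The following theorem is our main result.

**Theorem 4.1 (Minimax rate).** *Let $A\ge12$, and let $\kappa$ be large enough in terms of $b$. For $n$ large enough and $C\log n\le s\le n$,*
$$c\left\{n^{-\frac{2br}{2br+1}}+\frac{s^{-\frac{2br}{1+r}}}{(\log n)^{2b-1}}\right\}\le\mathcal M(n,s)\le C\left\{n^{-\frac{2br}{2br+1}}+\Big(\frac{\log n}s\Big)^{\frac{2br}{1+r}}\right\}.$$

Up to logarithmic factors, the two terms meet at
$$s_n^\star=n^{\frac{1+r}{2br+1}}=d_{\lambda_n}^{\,1+r}.$$
This size is always below $n^{3/4}$. For $b=4$ and $r=1/2$, it is $n^{3/10}$, whereas the effective dimension is $n^{1/5}$.

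The upper bound comes from the next statement.

**Proposition 4.2 (Distance to the full-data estimator).** *Under Assumptions 1–3, let $s\le n$ and $t=(C\log n/s)^b\le\lambda\le1$. There is a $12$-regular design of size $s$ such that*
$$\mathbb E\|h_w-\hat h_n\|_{L^2}^2\le C(t/\lambda)^2 .$$
*In particular, for $\lambda=\lambda_n$ and $s/(s_n^\star\log n)\to\infty$, this quantity is $o(n^{-2br/(2br+1)})$.*

The lower bound uses linear regression with independent binary covariates of decreasing scale. It can be written with a continuous kernel on a compact subset of $\mathbb R$.

**Example 1 (Independent features).** Let $\mathcal X$ be the triadic Cantor set with its uniform measure. Let $\xi_j(x)=-1$ or $1$ according to whether the $j$-th ternary digit of $x$ is $0$ or $2$. The $\xi_j(X)$ are independent fair signs. Put
$$\mu_j=j^{-b},\qquad k(x,x')=\sum_{j\ge1}\mu_j\xi_j(x)\xi_j(x').$$
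Given $s$, let $J=\lceil s^{1/(1+r)}\rceil$, $h^\star=\mu_J^r\xi_J$ and $Y=h^\star(X)+\varepsilon$, where $\varepsilon$ is an independent fair sign. Since $\sum_j\mu_j/(\mu_j+t)\le\int_0^\infty(1+tu^b)^{-1}\,\mathrm du=Ct^{-1/b}$, Assumptions 1–3 hold with $\kappa$ depending only on $b$.

**Theorem 4.3 (Noise floor).** *In Example 1, let $1\le s\le n$ and $L=\log(en/s)$. With probability at least $0.9$ over the data, the following holds for all $\lambda>0$.*

*(i) Every $w\in\mathbb R_+^n$ with at most $s$ non-zero entries satisfies*
$$\|h_w-h^\star\|_{L^2}\ge\frac{c\sum_iw_i}{\lambda s^bL^{b-1/2}+|w|\sqrt{sL}} .$$

*(ii) If $s\le s_n^\star$ and $n$ is large enough, every $A$-regular design of size $s$ satisfies*
$$\mathbb E^*\|h_w-h^\star\|_{L^2}^2\ge\frac{c\,s^{-\frac{2br}{1+r}}}{A\,L^{2b-1}},$$
*where $c$ does not depend on $A$.*

Part (i) does not use unbiasedness. At $\lambda=\lambda_n$, probability weights with $|w|^2\le A/s$ need $s\ge c\,s_n^\star/\log n$ points to reach the full-data rate, even if they are chosen with knowledge of $h^\star$. Part (ii) shows that an unbiased design cannot escape this bound by retuning $\lambda$.

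**Remark.** For Poisson subsampling with arbitrary inclusion probabilities $p_i$ summing to $s$, and for any vectors $a_i$, the Cauchy–Schwarz inequality gives
$$\mathbb E^*\Big\|\sum_i\Big(w_i-\frac1n\Big)a_i\Big\|^2=\frac1{n^2}\sum_i\Big(\frac1{p_i}-1\Big)\|a_i\|^2\ge\frac1s\Big(\frac1n\sum_i\|a_i\|\Big)^2-\frac1{n^2}\sum_i\|a_i\|^2 .$$
The first-order noise term in $L^2$ corresponds to $a_i=\varepsilon_iT^{1/2}(T+\lambda)^{-1}K_i$. In Example 1 with $\lambda\le1$, its variance is therefore at least $c\,d_\lambda(1/s-1/n)$, whatever the probabilities. The gain in Theorem 4.1 comes from the dependence between the draws.

## 5 Multiscale subsampling for Matérn kernels

In Example 1, distinct observations are nearly orthogonal at high frequencies, so their noises cannot cancel. We now consider a setting where they can.

**Assumption 4.** One has $\mathcal X=[0,1]^d$, the density of $X$ lies between $1/\kappa$ and $\kappa$, and $\mathbb H$ is the Sobolev space $W^{\beta,2}([0,1]^d)$ with an equivalent norm, for some $\beta>d$.

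This covers Matérn kernels of smoothness $\nu=\beta-d/2>d/2$. Assumption 1 then holds with $b=2\beta/d$ (see Appendix A.5). We take $r=1/2$, so that $\lambda_n=n^{-2\beta/(2\beta+d)}$ and the effective dimension is of order $m_n=n^{d/(2\beta+d)}$.

Let $q=\lceil\beta\rceil-1$. Let $\Phi(x,y)\in\mathbb R^D$ list the monomials in $x$ of degree at most $2q$, and the products of $y$ with the monomials of degree at most $q$.

> **Algorithm 1 (Multiscale subsampling).** Put $\tau=1/\lceil(m_n\log n)^{1/d}\rceil$, $e_0=0$ and $e_{l+1}=\lfloor\beta e_l/d\rfloor+1$. Let $l_*$ be the first index $l$ with $2^{de_l}\ge n\tau^d$.
>
> 1. Build a forest. For $l\le l_*$, the nodes of level $l$ are the cubes of the grid of side $\tau2^{-e_l}$ that contain an observation. The nodes of level $l_*+1$ are the observations. For each node $B$, compute $\Phi_B=\sum_{i\in B}\Phi(Z_i)$.
> 2. Set $a_B=1$ at level $0$ and go down the levels. At a node with $a_B>0$, draw multipliers $z_{B'}\ge0$ for its children, each with mean $1$, such that at most $D$ are non-zero and $\sum_{B'}z_{B'}\Phi_{B'}=\Phi_B$. Set $a_{B'}=a_Bz_{B'}$. Descendants of a node with $a_B=0$ receive $0$.
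> 3. Return $w_i=a_{\{i\}}/n$.

The noise averages out within each cube, so a retained cube behaves like an observation with reduced noise. The cube is then itself replaced by a few smaller ones. This brings back more noise, but at a finer scale, to which the kernel is less sensitive.

**Theorem 5.1 (Subsampling at the effective dimension).** *Suppose that Assumptions 2–4 hold with $r=1/2$, and let $n$ be large enough.*

*(i) Algorithm 1 is a design of size $s\le m_n(\log n)^C$. It takes $O(n\log n)$ operations and no kernel evaluation. For $\lambda=\lambda_n$,*
$$\mathbb E\|h_w-\hat h_n\|_{L^2}^2\le C(\log n)^{1-2\beta/d}\;n^{-\frac{2\beta}{2\beta+d}} .$$

*(ii) Every estimator lying in the span of at most $s\ge1$ of the $K_i$ has worst-case risk at least $c(s\log n)^{-2\beta/d}$. The size in (i) is thus optimal up to logarithmic factors.*

Since $\beta>d$, one has $s^3=o(n)$. Subsampling and training together take $O(n\log n)$ operations, with no pilot estimator.

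**Remark.** For $b>2$ and $r=1/2$, Example 1 and the Matérn kernel have eigenvalues of the same order, and both satisfy Assumption 1. Yet the full-data rate takes about $n^{3/(2b+2)}$ points for the first and $n^{1/(b+1)}$ for the second. With high probability, Algorithm 1 is $A$-regular for a polylogarithmic $A$, so regularity does not explain this difference.

## 6 Conclusion and discussion

Optimizing the joint law of a subsample improves the exponent of its risk from $2br/(2br+1)$ to $2br/(1+r)$, and no regular unbiased design does better in the worst case. The geometry of the inputs can bring a further polynomial gain, which for smooth Matérn kernels is available in near-linear time.

Several questions remain. The logarithmic factors in Theorem 4.1 do not match. The rates with vanishing regularization are proved for least squares only. Theorem 4.3(ii) concerns the mean squared error, with $\lambda$ chosen before the draw, and does not cover tuning $\lambda$ on the realized subsample. Finally, Theorem 5.1 leaves open the range $d/2<\beta\le d$.

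## A Proofs

### A.1 Balancing intermediate results

The first lemma uses the walk of Lovett and Meka (2015). Writing its endpoint as an average of two Gaussian vectors follows an idea of Eldan and Mikulincer (2020).

**Lemma A.1.** *Let $F\subset\mathbb R^m$ be a subspace of codimension at most $m/20$. Let $\mathcal N_1,\mathcal N_2$ be seminorms on $\mathbb R^m$, and $G$ a standard Gaussian vector. There is $z\in F\cap[-1,1]^m$ with at least $2m/3$ coordinates in $\{-1,1\}$ and $\mathcal N_a(z)\le25\,\mathbb E\mathcal N_a(G)$ for $a=1,2$.*

*Proof.* Let $W$ be a Brownian motion in $\mathbb R^m$ and $z_u=\int_0^u\Pi_v\,\mathrm dW_v$. Here $\Pi_v$ is the orthogonal projection onto the vectors of $F$ that vanish on the coordinates where $|z_{v,i}|=1$. The projection changes at most $m$ times, so the process is well defined, and it stays in $F\cap[-1,1]^m$.

Let $U$ be the number of coordinates of $z_{20}$ in $(-1,1)$. For $v\le20$, one has $\operatorname{rank}\Pi_v\ge U-m/20$. By the Itô isometry,
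$$m\ge\mathbb E|z_{20}|^2\ge20(\mathbb EU-m/20).$$
Thus $\mathbb EU\le m/10$ and $\mathbb P(U>m/3)\le3/10$.

The matrix $2\Pi_v-\mathrm{id}$ is orthogonal, so $W'_u=\int_0^u(2\Pi_v-\mathrm{id})\,\mathrm dW_v$ is also a Brownian motion. Since $z_{20}=(W_{20}+W'_{20})/2$, we get $\mathbb E\mathcal N_a(z_{20})\le5\,\mathbb E\mathcal N_a(G)$. By Markov's inequality, $z_{20}$ has all the required properties with probability at least $3/10$. ∎

**Proposition A.2.** *Let $v_i,g_i\in\mathbb H$, $1\le i\le n$, with $n^{-1}\sum_iv_i\otimes v_i\preceq\mathrm{id}$. Let $P$ be an orthogonal projection of rank $p$, and put*
$$Q=\mathrm{id}-P,\qquad N=\frac1n\sum_i\|v_i\|_{\mathbb H}^2,\qquad\Gamma=\frac1n\sum_i\|Qg_i\|_{\mathbb H}.$$
*There is an absolute constant $C_0$ with the following property. If $C_0(1+p+N\log(2n))\le s\le n$, there is a design of size $s$ such that every draw satisfies $\sum_iw_i=1$ and $\max_iw_i\le12/s$, and, with $e=\sum_i(w_i-1/n)g_i$,*
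$$Pe=0,\qquad\|e\|_{\mathbb H}\le\frac{C\Gamma}{\sqrt s},\qquad\Big\|\sum_i\Big(w_i-\frac1n\Big)v_i\otimes v_i\Big\|_{\mathrm{op}}\le\frac14 .$$
*In particular, the design is $12$-regular.*

*Proof.* Start from $w_i=1/n$. We proceed in rounds, each of which preserves
$$\sum_iw_i=1,\qquad\sum_iw_i\|v_i\|_{\mathbb H}^2=N,\qquad\sum_iw_i\|Qg_i\|_{\mathbb H}=\Gamma,\qquad\sum_iw_iPg_i=\frac1n\sum_iPg_i .\tag{A.1}$$
Suppose that the current support has size $M>s$ and that $\|\sum_iw_iv_i\otimes v_i\|_{\mathrm{op}}\le5/4$. Let $I$ be the set of indices of the support such that
$$w_i\le6/M,\qquad w_i\|v_i\|_{\mathbb H}^2\le6N/M,\qquad w_i\|Qg_i\|_{\mathbb H}\le6\Gamma/M .$$
Each condition excludes at most $M/6$ indices, so $m=\#I\ge M/2$.

Let $F$ be the space of vectors $z\in\mathbb R^I$ such that $\sum_iz_i=0$ and such that adding $(z_iw_i)_{i\in I}$ to $w$ preserves (A.1). Its codimension is at most $p+4\le m/20$. Consider the seminorms
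$$\mathcal N_1(z)=\Big\|\sum_{i\in I}z_iw_iQg_i\Big\|_{\mathbb H},\qquad\mathcal N_2(z)=\Big\|\sum_{i\in I}z_iw_i\,v_i\otimes v_i\Big\|_{\mathrm{op}} .$$
First, $\mathbb E\mathcal N_1(G)\le(\sum_{i\in I}w_i^2\|Qg_i\|_{\mathbb H}^2)^{1/2}\le\Gamma\sqrt{6/M}$. Next, symmetric matrices $S_i$ of size at most $n$ satisfy
$$\mathbb E\Big\|\sum_iG_iS_i\Big\|_{\mathrm{op}}\le\Big(2\log(2n)\Big\|\sum_iS_i^2\Big\|_{\mathrm{op}}\Big)^{1/2}$$
(Tropp, 2015, Theorem 4.1.1). Apply this on the span of the $v_i$ with $S_i=w_iv_i\otimes v_i$. Since $\sum_{i\in I}S_i^2\preceq(6N/M)\sum_iw_iv_i\otimes v_i$, we obtain $\mathbb E\mathcal N_2(G)\le\sqrt{15N\log(2n)/M}$.

Take $z$ from Lemma A.1, draw an independent fair sign $\sigma$, and replace $w_i$ by $w_i(1+\sigma z_i)$ for $i\in I$. The weights stay non-negative, their conditional means are unchanged, and (A.1) still holds. Every modified weight is at most $12/M\le12/s$.

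Since $\sum_iz_i=0$ and at most $m/3$ coordinates are fractional, each of the values $1$ and $-1$ occurs at least $m/6$ times. Whatever the sign $\sigma$, the support therefore shrinks to at most $11M/12$.

Stop when the support has size at most $s$. The sum of $M^{-1/2}$ over all rounds is at most $24/\sqrt s$. Hence $\|Qe\|_{\mathbb H}\le600\,\Gamma\sqrt{6/s}$. At every stage, the cumulated change of $\sum_iw_iv_i\otimes v_i$ has norm at most $600\sqrt{15N\log(2n)/s}$. This is at most $1/4$ for $C_0$ large enough, which also justifies the bound $5/4$ by induction. ∎

### A.2 Proofs of Theorem 3.1, Corollary 3.2 and Theorem 3.3

*Proof of Theorem 3.1.* Apply Proposition A.2 with $v_i=0$ and $g_i=\ell'(\hat h_n(X_i),Y_i)K_i$. Take for $P$ the projection onto the first $p=\lfloor s/C_0\rfloor-1\ge cs$ eigenvectors of $T_n$, or the identity if $\dim\mathbb H<p$. By Cauchy–Schwarz,
$$\Gamma^2\le\rho^2\operatorname{tr}(QT_n)=\rho^2\sum_{j>p}\hat\mu_j .$$
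The gradient of the full objective vanishes at $\hat h_n$, so the gradient of the weighted objective at $\hat h_n$ equals $e$. Strong convexity gives $\|h_w-\hat h_n\|_{\mathbb H}\le\|e\|_{\mathbb H}/\lambda$. ∎

*Proof of Corollary 3.2.* Under the cited assumptions, $\lambda$ converges in probability to a positive limit, and $\|\hat h_n\|_{\mathbb H}^2\le2(\lambda n)^{-1}\sum_i\ell(0,Y_i)=O_{\mathbb P}(1)$. They also ensure that $\sup_{|u|\le B}|\ell'(u,Y)|$ is square integrable for every $B$. Thus $\rho=O_{\mathbb P}(1)$.

Let $Q_p$ project onto the orthogonal complement of the first $p$ eigenvectors of $T$. Then $\sum_{j>p}\hat\mu_j\le\operatorname{tr}(Q_pT_n)$, whose expectation is $\sum_{j>p}\mu_j$. Theorem 3.1 and Markov's inequality conclude. ∎

*Proof of Theorem 3.3.* Apply Proposition A.2 with $v_i=(T_n+t)^{-1/2}K_i$ and $g_i=(\tilde h(X_i)-Y_i)K_i$. Take for $P$ the spectral projection of $T_n$ onto the eigenvalues larger than $t$. Then
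$$N=N_n(t),\qquad p\le2N,\qquad\operatorname{tr}(QT_n)\le2tN .$$
Let $\tilde\rho^2=n^{-1}\sum_i(\tilde h(X_i)-Y_i)^2$, so that $\Gamma^2\le2tN\tilde\rho^2$. The operator bound of the proposition reads
$$-\tfrac14(T_n+t)\preceq T_w-T_n\preceq\tfrac14(T_n+t).\tag{A.2}$$
Subtracting the two stationarity conditions yields
$$h_w-\hat h_n=-(T_w+\lambda)^{-1}e-(T_w+\lambda)^{-1}(T_w-T_n)(\hat h_n-\tilde h).$$

For the first term, we use (A.2) twice, the fact that $T_w+t$ commutes with $T_w+\lambda$, and finally $Pe=0$:
$$\|(T_w+\lambda)^{-1}e\|_{n,t}^2\le\frac4{3\lambda^2}\langle e,(T_w+t)e\rangle_{\mathbb H}\le\frac5{3\lambda^2}\|e\|_{n,t}^2\le\frac{10t}{3\lambda^2}\|e\|_{\mathbb H}^2\le C\tilde\rho^2\frac{t^2}{\lambda^2}\frac Ns .$$
This is at most $(\tilde\rho t/6\lambda)^2$ when the constant in the condition on $s$ is large enough.

For the second term, $t\le\lambda$ gives $T_w+\lambda\succeq\frac34(T_n+t)$. With (A.2), its $\|\cdot\|_{n,t}$-norm is at most $\frac43\cdot\frac14\|\tilde h-\hat h_n\|_{n,t}$. We conclude using $\tilde\rho\le\rho+\|\tilde h-\hat h_n\|_{n,t}$ and $t\le\lambda$. ∎

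### A.3 Proof of Proposition 4.2

We first recall a standard estimate. Let $\Omega_t$ be the event $\{T+t\preceq2(T_n+t)\}$. It depends only on the covariates, and it increases with $t$.

**Lemma A.3.** *Under Assumptions 1–3, if $(C\log n/n)^b\le t\le\lambda\le1$, then $\mathbb P(\Omega_t)\ge1-n^{-3b}$ and*
$$\mathbb E\|\hat h_n-h^\star\|_\lambda^2\le C\big(\lambda^{2r}+\lambda^{-1/b}/n\big).$$

*Proof.* We use the Bernstein inequality with intrinsic dimension (Tropp, 2015, Theorem 7.7.1; Minsker, 2017) in the following form. If the $v_i$ are i.i.d., $\|v_i\|_{\mathbb H}^2\le N$ with $1\le N\le cn$, and $\mathbb E[v_1\otimes v_1]\preceq\mathrm{id}$, then
$$\mathbb P\Big(\Big\|\frac1n\sum_iv_i\otimes v_i-\mathbb E[v_1\otimes v_1]\Big\|_{\mathrm{op}}>\frac12\Big)\le CNe^{-cn/N}.$$
Taking $v_i=(T+t)^{-1/2}K_i$ and $N=\kappa t^{-1/b}$ gives the first claim.

Next, $(T_n+\lambda)(\hat h_n-h^\star)=n^{-1}\sum_i\varepsilon_iK_i-\lambda h^\star$. On $\Omega_\lambda$, it follows that
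$$\|\hat h_n-h^\star\|_\lambda\le2\Big\|(T+\lambda)^{-1/2}\frac1n\sum_i\varepsilon_iK_i\Big\|_{\mathbb H}+2\lambda\big\|(T+\lambda)^{-1/2}T^{r-1/2}\varphi^\star\big\|_{\mathbb H}.$$
The first term has second moment at most $C\lambda^{-1/b}/n$, and the second is at most $2\kappa\lambda^r$. Finally, comparing $h_w$ with $0$ shows that
$$\lambda\|h_w\|_{\mathbb H}^2\le\kappa^2\qquad\text{whenever}\quad\sum_iw_i=1 .\tag{A.3}$$
The complement of $\Omega_\lambda$ thus contributes at most $Cn^{-3b}/\lambda\le C/n$. ∎

*Proof of Proposition 4.2.* If the size condition of Theorem 3.3 holds, use its design with $\tilde h=\hat h_n$. Otherwise, draw $s$ points uniformly without replacement and give them weight $1/s$.

On $\Omega_t$, Assumption 1 gives
$$N_n(t)=\frac1n\sum_i\langle K_i,(T_n+t)^{-1}K_i\rangle_{\mathbb H}\le2\kappa t^{-1/b},$$
so the size condition holds if the constant in the definition of $t$ is large enough. Comparing $\hat h_n$ with $0$ gives $\rho\le\kappa$. Hence, on $\Omega_t$,
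$$\|h_w-\hat h_n\|_{L^2}^2\le2\|h_w-\hat h_n\|_{n,t}^2\le2\kappa^2(t/\lambda)^2 .$$
By (A.3), the complement of $\Omega_t$ contributes at most $Cn^{-3b}/\lambda\le C(t/\lambda)^2$. The last claim follows from $t/\lambda_n^{1+r}=(Cs_n^\star\log n/s)^b$. ∎

### A.4 Proofs of Theorems 4.3 and 4.1

*Proof of Theorem 4.3.* Let $p=\lceil C_1sL\rceil$, where $C_1$ is a large absolute constant. Note that $J\le s\le p$. Split the positive integers into $B_0=\{1,\dots,p\}$ and $B_l=\{2^{l-1}p+1,\dots,2^lp\}$, $l\ge1$. For $a\in\mathbb R^n$, write $S_j(a)=\sum_ia_i\xi_j(X_i)$.

The $\xi_j(X_i)$ are independent fair signs. For a set $B$ of at least $C_1s\log(en/s)$ indices, the restricted isometry property (Baraniuk et al., 2008) states that, with probability at least $1-2e^{-c\#B}$,
$$\tfrac12\,\#B\,|a|^2\le\sum_{j\in B}S_j(a)^2\le2\,\#B\,|a|^2\qquad\text{for all $s$-sparse }a.\tag{A.4}$$
For $C_1$ large enough, (A.4) holds for all blocks $B_l$ with probability at least $0.95$. By Chebyshev's inequality, $\zeta=n^{-1}\sum_i\varepsilon_i\xi_J(X_i)$ satisfies $|\zeta|\le5/\sqrt n$ with probability at least $0.96$. We work on the intersection of these two events.

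Fix $\lambda$ and an $s$-sparse $w$, and let $\Delta=h_w-h^\star$. Stationarity gives $h_w=\sum_i\alpha_iK_i$, where $\alpha$ is $s$-sparse and
$$w_i\varepsilon_i=\lambda\alpha_i+w_i\Delta(X_i).\tag{A.5}$$
Let $\theta_j(h)$ be the coefficient of $h$ on $\xi_j$. Then $\|\Delta\|_{L^2}^2=\sum_j\theta_j(\Delta)^2$ and $\theta_j(h_w)=\mu_jS_j(\alpha)$. Moreover, $\theta_j(\Delta)=\theta_j(h_w)$ for $j>p$.

*Step 1: a small error forces small coefficients.* By (A.4) on $B_1$, $\|\Delta\|_{L^2}^2\ge(2p)^{-2b}p|\alpha|^2/2$. Thus
$$|\alpha|\le Cp^{b-1/2}\|\Delta\|_{L^2}.\tag{A.6}$$

*Step 2: the error is also small at the retained points.* For any $s$-sparse $a$, one has $\sum_ia_i\Delta(X_i)=\sum_j\theta_j(\Delta)S_j(a)$. By Cauchy–Schwarz and (A.4), the block $B_0$ contributes at most $\sqrt{2p}\,|a|\,\|\Delta\|_{L^2}$. Using also (A.6), the other blocks contribute at most
$$\sum_{l\ge1}2(2^{l-1}p)^{1-b}|\alpha||a|\le Cp^{1-b}|\alpha||a|\le C\sqrt p\,|a|\,\|\Delta\|_{L^2}.$$
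Taking $a_i=w_i\operatorname{sign}\Delta(X_i)$ gives
$$\sum_iw_i|\Delta(X_i)|\le C\sqrt p\,|w|\,\|\Delta\|_{L^2}.\tag{A.7}$$

*Step 3: proof of (i).* Take absolute values in (A.5) and sum over $i$. Since $|\varepsilon_i|=1$, (A.6) and (A.7) give
$$\sum_iw_i\le\lambda\sqrt s\,|\alpha|+\sum_iw_i|\Delta(X_i)|\le C\big(\lambda s^bL^{b-1/2}+|w|\sqrt{sL}\big)\|\Delta\|_{L^2}.\tag{A.8}$$

*Step 4: proof of (ii).* Let $w$ be an $A$-regular design and $\delta^2=\mathbb E^*\|\Delta\|_{L^2}^2$, which we may assume finite. Note that $A\ge1$, because $1=\mathbb E^*\sum_iw_i\le(s\,\mathbb E^*|w|^2)^{1/2}$. Note also that $2^{-b}s^{-b/(1+r)}\le\mu_J\le s^{-b/(1+r)}$.

If $\lambda\le\mu_J$, taking expectations in (A.8) and using Cauchy–Schwarz gives
$$1\le C\big(s^{br/(1+r)}L^{b-1/2}+\sqrt{AL}\big)\delta .$$
This proves the claim, as $b-1/2>1/2$.

If $\lambda>\mu_J$, multiply (A.5) by $\xi_J(X_i)$, sum over $i$ and take expectations. By unbiasedness,
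$$\zeta=\frac\lambda{\mu_J}\,\mathbb E^*\theta_J(h_w)+\mathbb E^*\sum_iw_i\Delta(X_i)\xi_J(X_i).$$
With (A.7), this gives $|\mathbb E^*\theta_J(h_w)|\le|\zeta|+C\sqrt{AL}\,\delta$. On the other hand, $\mathbb E^*\theta_J(h_w)\ge\mu_J^r-\delta$. Since $s\le s_n^\star$, for $n$ large enough,
$$\mu_J^r\ge2^{-b}n^{-br/(2br+1)}\ge10/\sqrt n\ge2|\zeta| .$$
Therefore $\delta\ge c\mu_J^r/\sqrt{AL}$, which again proves the claim. ∎

*Proof of Theorem 4.1.* For the upper bound, take $t$ as in Proposition 4.2 and $\lambda=\max(\lambda_n,t^{1/(1+r)})$. That proposition and Lemma A.3 bound the risk by
$$C\big(\lambda^{2r}+\lambda^{-1/b}/n+t^2/\lambda^2\big)\le C\big(\lambda_n^{2r}+t^{2r/(1+r)}\big).$$

The first term of the lower bound is classical, and we check it within our class. Keep the kernel of Example 1 and let $p=\lfloor n^{1/(2br+1)}\rfloor\le\sqrt n$. For $\omega\in\{-1,1\}^p$, let $Y\in\{-1,1\}$ have conditional mean $(4\sqrt n)^{-1}\sum_{j\le p}\omega_j\xi_j(X)$. This mean is bounded by $1/4$, and Assumptions 1–3 hold. Changing one sign $\omega_j$ changes the law of the dataset by at most $4/15$ in Kullback–Leibler divergence. Assouad's lemma then gives a worst-case risk of at least $cp/n$ for every estimator.

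The second term follows from Theorem 4.3(ii) if $s\le s_n^\star$, since $L\le\log n$. If $s>s_n^\star$, it is smaller than the first term. ∎

### A.5 Proof of Theorem 5.1

Write $\lambda=\lambda_n$, $b=2\beta/d$ and $\nu=\beta-d/2$. Note that
$$\lambda=m_n^{-b}=m_n/n,\qquad\tau^{2\beta}\le\lambda(\log n)^{-b}.$$

*The design.* To draw the multipliers at a node, start from $z_{B'}=1$. While more than $D$ of them are positive, choose $D+1$ positive ones and a non-zero vector $u$ supported on them with $\sum_{B'}u_{B'}\Phi_{B'}=0$. One coordinate of $\Phi_{B'}$ is the number $n_{B'}>0$ of observations in $B'$, so $u$ has entries of both signs. Move $z$ along $u$ or $-u$ until an entry vanishes, with the two probabilities chosen so that the mean displacement is zero.

Each move costs $O(D^3)$ and removes a child. By successive conditioning, $\mathbb E^*a_B=1$ for every node, so the weights are unbiased.

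Since $e_1=1$ and $e_{l+1}\ge\beta e_l/d$, one has $l_*\le C\log\log n$. The size is at most $\tau^{-d}D^{l_*+1}\le m_n(\log n)^C$. Each level takes $O(n)$ operations, using radix sort to group the points by cube.

*Local polynomial approximation.* For a cube $B$ of side $u\le1$, let $|\varphi|_B$ be the Sobolev–Slobodeckij seminorm of order $\beta$ on $B$. Let $\Pi_B$ be the $L^2(B,\mathrm dx)$-projection onto the polynomials of degree at most $q$. The Bramble–Hilbert lemma (Dupont and Scott, 1980), the Sobolev embedding and scaling give
$$\sup_B|\varphi-\Pi_B\varphi|\le Cu^\nu|\varphi|_B,\qquad\sup_B|\Pi_B\varphi|\le Cu^{-d/2}\|\varphi\|_{L^2(B,\mathrm dx)}\le C\sup_B|\varphi| .\tag{A.9}$$
The seminorm increases with $B$, and $\sum_B|\varphi|_B^2\le C\|\varphi\|_{\mathbb H}^2$ for disjoint cubes.

With $u=t^{1/(2\beta)}$ and $t\le1$, (A.9) gives $\sup|\varphi|^2\le Ct^{-1/b}\|\varphi\|_t^2$. This is Assumption 1 with a larger constant, the case $t>1$ being immediate. With $u=\tau$, summing over the nodes $R$ of level $0$ gives
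$$\tau^d\sum_R\sup_R|\varphi|^2\le C\big(\|\varphi\|_{L^2}^2+\tau^{2\beta}\|\varphi\|_{\mathbb H}^2\big)\le C\|\varphi\|_\lambda^2 .\tag{A.10}$$

Let $\Omega$ be the event that $\Omega_\lambda$ holds and $n_R\le2\kappa n\tau^d$ for all $R$. It depends only on the covariates. By Lemma A.3 and Chernoff's bound, its complement has probability at most $2n^{-3b}$. By (A.3), this complement contributes at most $Cn^{-3b}/\lambda$ to the error, which is negligible. We work on $\Omega$ from now on. There, $w_i\le2\kappa\tau^d$, which gives the regularity claimed in Section 5.

*The Hessian.* On each $R$, the weights $w_i$ and $1/n$ have the same total mass, and they integrate polynomials of degree at most $2q$ identically. By (A.9),
$$\Big|\sum_{i\in R}\Big(w_i-\frac1n\Big)\varphi(X_i)^2\Big|\le\frac{2n_R}n\sup_R|\varphi^2-(\Pi_R\varphi)^2|\le C\tau^{d+\nu}|\varphi|_R\sup_R|\varphi| .$$
Summing over $R$ and using (A.10), we get
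$$|\langle\varphi,(T_w-T_n)\varphi\rangle_{\mathbb H}|\le C\tau^\beta\lambda^{-1/2}\|\varphi\|_\lambda^2 .$$
Hence $T_w+\lambda\succeq\frac14(T+\lambda)$ for $n$ large enough. The stationarity conditions give
$$(T_w+\lambda)(h_w-\hat h_n)=\sum_i\Big(w_i-\frac1n\Big)\varepsilon_iK_i-(T_w-T_n)(\hat h_n-h^\star).$$
With $\mathcal E(\varphi)=\sum_i(w_i-1/n)\varepsilon_i\varphi(X_i)$, it follows that
$$\|h_w-\hat h_n\|_\lambda\le4\sup_{\|\varphi\|_\lambda\le1}|\mathcal E(\varphi)|+C\tau^\beta\lambda^{-1/2}\|\hat h_n-h^\star\|_\lambda .\tag{A.11}$$

*The noise.* Telescoping along the forest gives
$$\mathcal E(\varphi)=\frac1n\sum_B\ \sum_{B'\text{ child of }B}(a_{B'}-a_B)\sum_{i\in B'}\varepsilon_i\varphi(X_i).$$
On the cube $B$, decompose
$$\varepsilon\varphi=(Y-\Pi_Bh^\star)\Pi_B\varphi-(h^\star-\Pi_Bh^\star)\Pi_B\varphi+\varepsilon(\varphi-\Pi_B\varphi).$$
The first term is a linear combination of the entries of $\Phi$, so its contribution vanishes. Let $\mathcal E_1$ and $\mathcal E_2$ be the contributions of the other two terms.

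For a node $R$ of level $0$, let $\mathcal B_{R,l}$ be the set of its descendants $B'$ of level $l+1$. We always write $B$ for the parent of $B'$. Conservation of mass reads
$$\sum_{B'\in\mathcal B_{R,l}}(a_{B'}+a_B)\,n_{B'}=2n_R .\tag{A.12}$$
By (A.9), (A.12), (A.10) and $e_l\ge l$,
$$|\mathcal E_1(\varphi)|\le C\sum_R\sum_l\tau^{d+\nu}2^{-\nu e_l}|h^\star|_R\sup_R|\varphi|\le C\tau^\beta\|\varphi\|_\lambda .\tag{A.13}$$

For $\mathcal E_2$, let $\zeta_{B'}$ be the norm of the linear form $\varphi\mapsto\sum_{i\in B'}\varepsilon_i(\varphi-\Pi_B\varphi)(X_i)$ with respect to the Hilbertian seminorm $|\cdot|_B$. Let $\mathbb E_X$ denote expectation conditionally on the covariates. Under it, the $\varepsilon_i$ are independent, centered and bounded. Hence (A.9) gives
$$\mathbb E_X\zeta_{B'}^2\le Cn_{B'}(\tau2^{-e_l})^{2\nu}\qquad\text{for }B'\in\mathcal B_{R,l}.$$
Put $U_{R,l}=n^{-1}\sum_{B'\in\mathcal B_{R,l}}(a_{B'}+a_B)\zeta_{B'}$. By Cauchy–Schwarz and (A.12),
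$$U_{R,l}^2\le\frac{2n_R}{n^2}\sum_{B'\in\mathcal B_{R,l}}(a_{B'}+a_B)\frac{\zeta_{B'}^2}{n_{B'}} .$$
The multipliers depend on the noise, but they have mean $1$ given the data. Averaging first over the design and then over the noise therefore yields
$$\mathbb E_XU_{R,l}^2\le\frac{C\tau^{2\beta}}n\,2^{-2\nu e_l}\,\#\mathcal B_{R,l}.$$
For $l<l_*$, one has $\#\mathcal B_{R,l}\le2^{de_{l+1}}\le2^d2^{\beta e_l}$. For $l=l_*$, one has $\#\mathcal B_{R,l}=n_R\le2\kappa2^{de_l}$. In both cases,
$$\mathbb E_XU_{R,l}^2\le\frac{C\tau^{2\beta}}n\,2^{-(\beta-d)e_l}.$$
As $\beta>d$, Minkowski's inequality shows that $U_R=\sum_lU_{R,l}$ satisfies $\mathbb E_XU_R^2\le C\tau^{2\beta}/n$. Moreover,
$$|\mathcal E_2(\varphi)|\le\sum_RU_R|\varphi|_R\le C\Big(\sum_RU_R^2\Big)^{1/2}\lambda^{-1/2}\|\varphi\|_\lambda .$$

There are at most $\tau^{-d}$ nodes $R$. Combining the last bound with (A.11), (A.13) and Lemma A.3, we obtain
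$$\mathbb E\big[\|h_w-\hat h_n\|_\lambda^2\,\mathbf 1_\Omega\big]\le C\Big(\frac{\tau^{2\beta-d}}{n\lambda}+\tau^{2\beta}\Big)\le C(\log n)^{1-b}\lambda .$$
This proves (i).

*Proof of (ii).* Let $p$ be the smallest $d$-th power of an integer with $p\ge C_2s\log n$, where $C_2$ is a large absolute constant. Place a rescaled copy $\varphi_j$ of a fixed smooth bump inside each of the $p$ cubes of a regular grid, with $\|\varphi_j\|_{L^2}=1$. For $\omega\in\{-1,1\}^p$, the function $f_\omega=\sum_j\omega_j\varphi_j$ satisfies $\|f_\omega\|_{L^2}^2=p$. Scaling and interpolation between integer Sobolev norms give $\|f_\omega\|_{\mathbb H}^2\le Cp^{1+b}$. Thus $h^\star=c\,p^{-(1+b)/2}f_\omega$ and $Y=h^\star(X)$ satisfy the assumptions.

Draw $\omega$ uniformly, independently of the covariates, and fix a subspace $V\subset L^2$ of dimension at most $s$. Hoeffding's inequality on a $1/2$-net of the unit sphere of $V$ shows that the projection of $f_\omega$ onto $V$ has squared norm above $p/2$ with probability at most $5^se^{-p/16}$.

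Given the covariates, the estimator lies in one of at most $n^s$ such subspaces. For $C_2$ large enough, with probability at least $1/2$, the squared distance from $h^\star$ to all of them is at least $cp^{-b}$. Averaging over $\omega$ concludes the proof. ∎
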